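\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[round]{natbib}
\usetikzlibrary{arrows.meta}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\V}{\boldsymbol V}
\newcommand{\U}{\boldsymbol U}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Pf}{\mathcal P_5}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\AR}{\forall\mathbb R}

\title{All or Nothing: Identifying Causal Effects from Faithful Data\\
Is Intractable on Five Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

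\begin{abstract}
Without a causal diagram, one can still ask which values of a causal effect agree
with observational data under faithfulness. Current methods learn a Partial Ancestral
Graph (PAG) and evaluate formulas read from it. We show that no continuous formula
and, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm comes close to the
sharp answer. We exhibit a PAG on five variables for which the identified set is
either a single point or the whole Manski--Robins interval, depending on the
distribution. A Bell-type inequality certifies the first case on an open set of binary
models, although the complete identification algorithm for PAGs fails. Telling the two
cases apart from a strictly positive probability table is $\AR$-complete. The
difficulty persists with sampled data. There are distributions at which polynomially
many samples give an honest confidence interval of width $0.01$, while every honest
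polynomial-time method returns width at least $0.99$ at infinitely many of them,
unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

Observational studies are usually analysed under a causal diagram that the analyst
cannot verify. It is natural to try to do without the diagram, and to report every
value of the effect $P_x(y)$ that the data allow. If nothing is assumed, the answer is
the interval of \citet{robins89} and \citet{manski90}, of length $1-P(x)$. If one
assumes faithfulness, so that each independence in the data has a structural reason,
the interval may shrink, sometimes to a point.

The standard way to exploit faithfulness has two stages. The FCI algorithm summarizes
the diagrams that match the observed independences in a Partial Ancestral Graph (PAG),
and its orientation rules are complete \citep{sgs00,zhang08a}. The IDP algorithm then
returns a formula for the effect or fails, and it too is complete \citep{jaber19}.
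\citet{bellot24} replaced failure by closed-form bounds, computed by an algorithm
called Partial IDP. That paper leaves open whether the bounds are tight. It also
examines the alternative of listing the diagrams in the class, and argues that this is
probably intractable. Behind both questions lies a more basic one. Can what faithful
data say about an effect be extracted by a formula, or by any efficient algorithm?

The answer is no, by essentially the largest possible margin. The data can determine
an effect exactly while every efficient method is forced to report almost all of
$[0,1]$. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item \textbf{Section~\ref{sec:id}.} For a PAG on five variables we determine the
identified set at every positive distribution. It is a point or the entire
Manski--Robins interval (Thm.~\ref{thm:dich}). An explicit inequality certifies the
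first case (Prop.~\ref{prop:test}), so faithful data can identify effects on which IDP
fails. The same mechanism can identify all interventional distributions of an
arbitrary causal DAG (Thm.~\ref{thm:dag}).
\item \textbf{Section~\ref{sec:hard}.} Our main result is that point identification
from faithful data is $\AR$-complete for every fixed number $d\ge5$ of variables, with
a gap between a point and an interval of length $1-o(1)$ (Thm.~\ref{thm:main}). It
remains coNP-hard with an inverse-polynomial margin. This rules out tight or nearly
tight analytical bounds (Corol.~\ref{cor:formula}), and separates what can be learned
from polynomially many samples from what can be learned in polynomial time
(Corol.~\ref{cor:gap}).
\end{itemize}

\subsection{Preliminaries}

We work with recursive structural causal models (SCMs) \citep{pearl09}. Each observed
variable $V\in\V$ has a finite domain and is a function of its observed parents and of
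a set $\U_V$ of exogenous variables. The exogenous variables are mutually independent
and their domains are unrestricted. The diagram of an SCM has $V\to V'$ if $V$ is a
parent of $V'$, and $V\leftrightarrow V'$ if $\U_V\cap\U_{V'}\neq\emptyset$. We write
$P_x(y)$ for the probability of $Y=y$ under $do(X=x)$.

An SCM is \emph{faithful} if every conditional independence of its observed
distribution is a $d$-separation in its diagram. Diagrams with the same
$d$-separations are \emph{Markov equivalent}. In the PAG of an equivalence class, a
tail at $V$ on an edge to $V'$ means that $V$ is an ancestor of $V'$ in every member,
an arrowhead means that it is in none, and a circle means that both occur.

A distribution is given to an algorithm as a full table of $N$ rational numbers. The
class $\ER$ consists of the problems that reduce in polynomial time to the solvability
of polynomial equations over the reals, and $\AR$ consists of their complements. It is
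known that $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$ \citep[see][]{schaefer13}.

\section{Problem formulation}

\begin{definition}[Identified set]
A distribution $P$ is \emph{admissible} if it is strictly positive and some faithful
SCM generates it. The \emph{identified set} $\Theta_{x,y}(P)$ is the set of values of
$P_x(y)$ over all faithful SCMs that generate $P$. A bound is \emph{valid} if it
contains $\Theta_{x,y}(P)$ for every admissible $P$.
\end{definition}

The faithful SCMs that generate $P$ are exactly the SCMs that generate $P$ and are
compatible with its PAG \citep[Prop.~2]{bellot24}. So $\Theta_{x,y}(P)$ is the set
that bounds under Markov equivalence aim to describe. It always lies in the
\emph{natural interval}
\begin{equation}\label{eq:nb}
\big[\,P(x,y),\;P(x,y)+1-P(x)\,\big].
\end{equation}

Completeness of IDP means that, when it fails, the effect is undetermined at
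\emph{some} distribution compatible with the PAG. An analyst holds one particular
distribution. We ask how large $\Theta_{x,y}(P)$ is at that distribution, and how hard
it is to find out.

\section{An Equivalence Class on Five Variables}\label{sec:class}

Consider variables $Z,C,X,Y,W$ whose only conditional independences are
\begin{equation}\label{eq:ci}
Z\indep W,\qquad C\indep Y\mid X,Z.
\end{equation}
Their PAG, which we call $\Pf$, is shown in Fig.~\ref{fig}(a). The edge between $X$
and $Y$ has a circle at both ends.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>={Stealth},inner sep=2pt]
\foreach \p/\s in {a/0,b/5,c/10}{
  \node (Z\p) at (\s+1.5,1.2) {$Z$}; \node (C\p) at (\s,0) {$C$};
  \node (X\p) at (\s+1.5,0) {$X$};   \node (Y\p) at (\s+3,0) {$Y$};
  \node (W\p) at (\s+1.5,-1.6) {$W$};}
\foreach \t in {C,X,Y}{
  \draw[arrows={Circle[fill=white]->}] (Za)--(\t a);
  \draw[<->,dashed] (Wa)--(\t a);
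  \draw[->] (Zb)--(\t b); \draw[->] (Zc)--(\t c);}
\foreach \t in {C,Y}{
  \draw[arrows={Circle[fill=white]-Circle[fill=white]}] (Xa)--(\t a);
  \draw[->] (Xb)--(\t b); \draw[->] (Xc)--(\t c);}
\node[gray] (Ub) at (7.4,-0.9) {$U$};  \node[gray] (Vb) at (5.5,-0.9) {$U'$};
\node[gray] (Uc) at (10.6,-0.9) {$U$}; \node[gray] (Vc) at (12.5,-0.9) {$U'$};
\foreach \u/\t in {Ub/Xb,Ub/Yb,Ub/Wb,Vb/Cb,Vb/Wb,Uc/Xc,Uc/Cc,Uc/Wc,Vc/Yc,Vc/Wc}
  \draw[->,gray] (\u)--(\t);
\node at (1.5,-2.3) {(a) $\Pf$}; \node at (6.5,-2.3) {(b) $\G_C$};
\node at (11.5,-2.3) {(c) $\G_Y$};
\end{tikzpicture}
\caption{A PAG and two members of its class. The variables $U$ and $U'$ are hidden.}
\label{fig}
\end{figure}

The second independence in \eqref{eq:ci} allows $X$ to be confounded with $C$ or with
$Y$, but not with both. The two possibilities are $\G_Y$ and $\G_C$ in Fig.~\ref{fig},
where the subscript names the variable with a hidden source of its own.

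\begin{definition}[Separability]\label{def:sep}
$P$ is \emph{$C$-separable} if there are independent random variables $U,U'$ and
functions $f_z,g_z,h$ such that, for every $z$ with $P(z)>0$, the variables
\begin{equation}\label{eq:sep}
(X_z,Y_z)=f_z(U),\qquad C_z=g_z(X_z,U'),\qquad W=h(U,U')
\end{equation}
have law $P(x,y,c,w\mid z)$. \emph{$Y$-separability} is defined by exchanging $C$ and $Y$.
\end{definition}

\begin{proposition}\label{prop:two}
Let $P$ be strictly positive, with exactly the independences \eqref{eq:ci}. Then $P$
is admissible if and only if it is $C$-separable or $Y$-separable. If $P$ is not
$C$-separable, every faithful SCM that generates it satisfies
\begin{equation}\label{eq:adj}
P_x(y)=\sum_z P(z)\,P(y\mid x,z).
\end{equation}
\end{proposition}

Thus two diagrams account for all distributions of the class. Any evidence against
$\G_C$ is evidence that adjusting for $Z$ is correct.

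\section{Identifying Causal Effects}\label{sec:id}

\begin{theorem}[All or nothing]\label{thm:dich}
Let $P$ be admissible with PAG $\Pf$. If $P$ is $C$-separable, $\Theta_{x,y}(P)$ is the
whole natural interval \eqref{eq:nb}. Otherwise it is the single point \eqref{eq:adj}.
\end{theorem}

The first case occurs at any positive distribution faithful to $\G_C$, so IDP fails on
$\Pf$. The next result shows how to recognize instances of the second.

\begin{proposition}[A test for adjustment]\label{prop:test}
Let $P$ be admissible with PAG $\Pf$. Let $\xi(X)$, $\gamma(C)$ and $\eta(W)$ be
functions with values $\pm1$, and let $z,z'$ be values of $Z$. If
\begin{equation}\label{eq:test}
\E[\eta\,\xi\mid z]+\E[\eta\,\gamma\mid z']
\;>\;1+\sum_x P(x\mid z')\,\big|\E[\gamma\mid x,z']\big|,
\end{equation}
then $P_x(y)$ is point identified by \eqref{eq:adj}, for all $x$ and $y$.
\end{proposition}

The reason is that $W$ has no access to $Z$. If $W$ tracks $X$ in one stratum and
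tracks $C$ in another, then $X$ and $C$ cannot draw on independent sources. Under
faithfulness this leaves no room for confounding between $X$ and $Y$. Marginals of
faithful SCMs are faithful, so the test applies to any five variables of a larger
system whose independences are \eqref{eq:ci}.

\begin{example}[Binary variables]
Let $Z$ be a fair bit, let $U$ be a fair sign, and let $W=U$. If $Z=0$, let $X=U$ with
probability $0.8$ and let $C$ be an independent fair sign. If $Z=1$, exchange the roles
of $X$ and $C$. Let $Y=X$ with probability $0.9$. With $z=0$, $z'=1$ and identity
functions, \eqref{eq:test} reads $0.6+0.6>1+0$.

This is a parameter value of the binary Bayesian network $\G_Y$. The strict inequality
persists nearby, and the positive faithful parameter values are open and dense
(Fact~F2 in Appendix~\ref{app:bg}). So on a nonempty open set of parameters the PAG is
$\Pf$, IDP fails, and the natural interval for $P_{X=1}(Y=1)$ is about $[0.45,0.95]$.
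Yet the identified set is a single point near $0.9$. \hfill$\blacksquare$
\end{example}

The mechanism is not limited to one edge.

\begin{theorem}\label{thm:dag}
Let $\D$ be any DAG on binary variables $\V=\{V_1,\dots,V_d\}$, $d\ge2$. There is a
Bayesian network with hidden variables, whose observed variables are
$\V\cup\{C_1,\dots,C_d,Z,W\}$, and a nonempty open set of its parameters on which the
observed distribution $P$ is admissible and the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Every edge of $\D$ that is reversed in some Markov equivalent DAG has a circle at
both ends in the PAG of $P$.
\item For every $\boldsymbol X\subseteq\V$, every faithful SCM that generates $P$ satisfies
\[
P_{\boldsymbol x}(\boldsymbol v\setminus\boldsymbol x)
=\sum_zP(z)\prod_{V_i\notin\boldsymbol X}P\big(v_i\mid pa_\D(v_i),z\big).
\]
\end{enumerate}
\end{theorem}

If $\D$ is complete, the PAG orients no edge within $\V$, while the data determine
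every causal effect within $\V$.

\section{The difficulty of deciding what the data identify}\label{sec:hard}

On $\Pf$ there are only two diagrams to consider and only two possible answers.
Choosing between the answers is nevertheless as hard as solving polynomial equations.

\begin{theorem}[Main theorem]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Fix $d\ge5$. Given a table $P$ over $d$ variables and values $x,y$, it is
$\AR$-complete to decide whether all faithful SCMs that generate $P$ agree on $P_x(y)$.
The problem is already hard for admissible tables with PAG $\Pf$ whose identified set
is either a point or an interval of length $1-O(N^{-1/3})$.
\item There are a constant $K$ and a polynomial-time map from 3-CNF formulas $\varphi$
to triples $(P_\varphi,x,y)$ with the following properties. The table $P_\varphi$ is
admissible with PAG $\Pf$, its entries are at least $N^{-K}$, and $P_\varphi(x)\le0.01$.
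If $\varphi$ is satisfiable, $P_\varphi$ is $C$-separable. Otherwise its $\ell_1$
distance from every $C$-separable distribution is at least $N^{-K}$.
\end{enumerate}
\end{theorem}

Both parts come from one construction, which writes a system of equations into a
probability table.

\begin{definition}[Product system]
A \emph{product system} $\Sigma$ has unknown probability vectors $p_i$ ($i\in I$) and
$q_j$ ($j\in J$) on $\{1,2,3\}$. For each pair $(i,j)$ it has at most one equation, of
the form $p_i(r)\,q_j(s)=c$ with $c\in[0,1]$ rational.
\end{definition}

By adding unused indices, we always assume that $|I|,|J|\ge5$ and that each of $I$ and
$J$ has an index occurring in no equation. Put $m=5|I||J|$.

\begin{proposition}[Embedding]\label{prop:embed}
There is a constant $K$ such that the following holds. From a product system $\Sigma$
one can compute in polynomial time an admissible table $P_\Sigma$ with PAG $\Pf$, and a
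value $x$ with $P_\Sigma(x)\le1/m$. The table has $\Theta(m^3)$ entries. Each entry is
at least $m^{-K}$ and is an affine function of the right-hand sides of $\Sigma$. Moreover:
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Sigma$ has a solution, $P_\Sigma$ is $C$-separable.
\item If some $C$-separable distribution is within $\ell_1$ distance $\varepsilon\ge0$
of $P_\Sigma$, there are probability vectors that satisfy every equation of $\Sigma$ to
within $m^K\varepsilon$.
\end{enumerate}
\end{proposition}

The unknowns of $\Sigma$ become cells of the joint laws of $(X_1,X_2)$ and $(C_3,C_4)$
in \eqref{eq:sep}. These laws are never observed, since they involve two strata of $Z$.
The variable $W$ reveals the product of two cells and nothing else about them. Forcing
$W$ to do so calls for zeros in the table, which we replace by an inequality that
holds with equality at a strictly positive distribution. A second such inequality
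prevents $C$ from learning about $U$ through $X$.

\begin{corollary}[No nearly tight bounds]\label{cor:formula}
Let $\delta>0$. Consider valid bounds on $P_x(y)$ for the PAG $\Pf$ which are either
\begin{enumerate}[label=(\roman*),nosep]
\item continuous functions of the positive table, for each choice of domains, or
\item computable in polynomial time, where we assume $\mathrm P\ne\mathrm{NP}$.
\end{enumerate}
Then at some admissible table the effect is point identified and the bounds have width
greater than $1-\delta$.
\end{corollary}

The expressions returned by Partial IDP are built from arithmetic operations, maxima
and minima, and are continuous on positive tables. So they are not tight, and no
refinement of the same kind can be. By (ii), the intractability that \citet{bellot24}
expected of enumeration holds for every method, even when the number of diagrams is
constant.

We turn to sampled data, and grant the analyst the true PAG. Call an interval estimator
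\emph{honest} if, for every sample size, it covers $P_x(y)$ with probability at least
$0.95$ in every faithful SCM with a positive distribution and PAG $\Pf$.

\begin{corollary}[A computational--statistical gap]\label{cor:gap}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item There is an honest estimator that, given $\mathrm{poly}(N)$ samples from any
$P_\varphi$ with $\varphi$ unsatisfiable, has width at most $0.01$ with probability at
least $0.95$.
\item Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then every honest polynomial-time
estimator, given any polynomial number of samples from $P_\varphi$, has width at least
$0.99$ with probability above $1/2$, for infinitely many unsatisfiable $\varphi$.
\end{enumerate}
\end{corollary}

\section{Conclusions}

Under faithfulness, whether an effect is point identified depends on the distribution
and not only on its PAG. Inequalities can justify an adjustment that no conditional
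independence supports, and some of them, such as \eqref{eq:test}, are easy to check.
Using all such information is intractable already on five variables, even
approximately and even with a statistical margin. Efficient methods for bounding
effects without a diagram must therefore restrict the PAGs or distributions that they
cover, or accept that they will sometimes miss an effect that the data determine.

\begin{thebibliography}{99}\small
\bibitem[Abrahamsen et~al.(2018)]{aam18} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow. The art gallery problem is $\ER$-complete. \emph{STOC}, 2018.
\bibitem[Ansanelli et~al.(2025)]{ansanelli25} M.~M. Ansanelli, E.~Wolfe and R.~W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.
\bibitem[Balke and Pearl(1997)]{balke97} A.~Balke and J.~Pearl. Bounds on treatment effects from studies with imperfect compliance. \emph{JASA}, 92, 1997.
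\bibitem[Bell(1964)]{bell64} J.~S. Bell. On the Einstein Podolsky Rosen paradox. \emph{Physics}, 1, 1964.
\bibitem[Bellot(2024)]{bellot24} A.~Bellot. Towards bounding causal effects under Markov equivalence. \emph{UAI}, 2024. arXiv:2311.07259.
\bibitem[Bellot(2026)]{bellot26} A.~Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.
\bibitem[Branciard et~al.(2010)]{branciard10} C.~Branciard, N.~Gisin and S.~Pironio. Characterizing the nonlocal correlations created via entanglement swapping. \emph{Phys. Rev. Lett.}, 104, 2010.
\bibitem[Chen and Mooij(2026)]{chen26} L.~Chen and J.~M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.
\bibitem[Cooper(1997)]{cooper97} G.~F. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. \emph{Data Min. Knowl. Discov.}, 1, 1997.
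\bibitem[D\"orfler et~al.(2024)]{dorfler24} J.~D\"orfler, B.~van der Zander, M.~Bl\"aser and M.~Li\'skiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.
\bibitem[Entner et~al.(2013)]{entner13} D.~Entner, P.~Hoyer and P.~Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. \emph{AISTATS}, 2013.
\bibitem[Evans(2023)]{evans23} R.~J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2023.
\bibitem[Finkelstein et~al.(2021)]{finkelstein21} N.~Finkelstein, B.~Zjawin, E.~Wolfe, I.~Shpitser and R.~W. Spekkens. Entropic inequality constraints from $e$-separation relations in directed acyclic graphs with hidden variables. \emph{UAI}, 2021.
\bibitem[Fritz(2012)]{fritz12} T.~Fritz. Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.}, 14, 2012.
\bibitem[Jaber et~al.(2019)]{jaber19} A.~Jaber, J.~Zhang and E.~Bareinboim. Causal identification under Markov equivalence: completeness results. \emph{ICML}, 2019.
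\bibitem[Lauritzen et~al.(1990)]{lauritzen90} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20, 1990.
\bibitem[Manski(1990)]{manski90} C.~F. Manski. Nonparametric bounds on treatment effects. \emph{Amer. Econ. Rev.}, 80, 1990.
\bibitem[Meek(1995)]{meek95} C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem[Padh et~al.(2025)]{padh25} K.~Padh, Z.~Li, C.~Casolo and N.~Kilbertus. Your assumed DAG is wrong and here's how to deal with it. arXiv:2502.17030, 2025.
\bibitem[Pearl(2009)]{pearl09} J.~Pearl. \emph{Causality}. Cambridge University Press, 2nd edition, 2009.
\bibitem[Pitowsky(1991)]{pitowsky91} I.~Pitowsky. Correlation polytopes: their geometry and complexity. \emph{Math. Programming}, 50, 1991.
\bibitem[Robins(1989)]{robins89} J.~M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In \emph{Health Service Research Methodology: A Focus on AIDS}, 1989.
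\bibitem[Robins et~al.(2003)]{robins03} J.~M. Robins, R.~Scheines, P.~Spirtes and L.~Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 90, 2003.
\bibitem[Rosset et~al.(2018)]{rosset18} D.~Rosset, N.~Gisin and E.~Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.}, 18, 2018.
\bibitem[Sachs et~al.(2026)]{sachs26} M.~C. Sachs, E.~E. Gabriel, R.~J. Evans and A.~Sj\"olander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.
\bibitem[Schaefer(2013)]{schaefer13} M.~Schaefer. Realizability of graphs and linkages. In \emph{Thirty Essays on Geometric Graph Theory}. Springer, 2013.
\bibitem[Spirtes et~al.(2000)]{sgs00} P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2nd edition, 2000.
\bibitem[van der Zander et~al.(2023)]{zander23} B.~van der Zander, M.~Bl\"aser and M.~Li\'skiewicz. The hardness of reasoning about probabilities and causality. arXiv:2305.09508, 2023.
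\bibitem[Verma and Pearl(1988)]{verma88} T.~Verma and J.~Pearl. Causal networks: semantics and expressiveness. \emph{UAI}, 1988.
\bibitem[Verma and Pearl(1990)]{verma90} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. \emph{UAI}, 1990.
\bibitem[Zhang(2008a)]{zhang08a} J.~Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence}, 172, 2008.
\bibitem[Zhang(2008b)]{zhang08b} J.~Zhang. Causal reasoning with ancestral graphs. \emph{JMLR}, 9, 2008.
\end{thebibliography}

\appendix

\section{Background, related work, and limitations}

\subsection{Background}\label{app:bg}

We use three standard facts.

\begin{description}[leftmargin=1.5em]
\item[F1.] Suppose $\boldsymbol S$ $d$-separates $A$ and $B$, and $T\notin\{A,B\}$ is an
ancestor of a vertex in $\{A,B\}\cup\boldsymbol S$. Then $\boldsymbol S\cup\{T\}$ also
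$d$-separates them. This follows from the moralization criterion \citep{lauritzen90},
because adding $T$ does not change the relevant ancestral set.

\item[F2.] In a discrete Bayesian network, almost every parameter value gives a
distribution faithful to the DAG \citep{meek95}. Faithfulness is an open condition, so
the positive faithful parameter values are open and dense, and some are rational.

\item[F3.] Suppose that $Z$ and $W$ have no observed parents and
$\U_Z\cap\U_W=\emptyset$. For each $z$, draw $\tilde\U^z$ from the law of $\U_Z$ given
$Z=z$, independently of one another and of $\U$. Solve the structural equations with
$\tilde\U^z$ in place of $\U_Z$, and call the result \emph{world $z$}. The variables and
potential outcomes of world $z$ have the original law given $Z=z$, and $W$ is the same
in all worlds. This holds because conditioning on $Z$ changes only the law of $\U_Z$.
\end{description}

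\subsection{Related Work}

For a known diagram, sharp bounds go back to the linear programs of \citet{balke97},
and \citet{bellot26} studies when one linear program suffices. For an unknown diagram,
the closest work is \citet{bellot24}. \citet{padh25} optimize over a set of candidate
graphs, and \citet{chen26} treat identification from ancestral graphs under selection bias.

That an arrowhead from $C$ into $X$ certifies the edge $X\to Y$ is the idea behind the
rules of \citet{cooper97} and \citet{entner13}, and behind visible edges
\citep{zhang08b}. There the arrowhead comes from background knowledge or from
independences. Here it comes from an inequality.

It is known that inequalities can distinguish Markov equivalent diagrams
\citep{finkelstein21,ansanelli25,sachs26}, and that a diagram whose PAG has a
bi-directed edge implies inequalities \citep{evans23}. What Section~\ref{sec:id} adds
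is that the data can exclude \emph{every} member of the class that obstructs
identification. Def.~\ref{def:sep} is a variant of the bilocal model
\citep{branciard10}, with a shared input and one-way communication. The pointwise
inequality behind Prop.~\ref{prop:test} is that of \citet{bell64}. Letting one hidden
source supply the setting for a test of another is an idea of \citet{fritz12}.

The closest hardness result is that of \citet{dorfler24}. They prove $\AR$-hardness of
parameter identification at a given correlation matrix, for linear models whose diagram
is known and grows with the input. \citet{pitowsky91} proves NP-hardness for correlation
polytopes, and \citet{zander23} classify satisfiability problems for causal formulas. We
know of no earlier published hardness result for identification under faithfulness on a
fixed number of variables. We borrow the simulation of squaring by inversion from
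\citet{aam18}, and the bound on hidden cardinalities from \citet{rosset18}.

\subsection{Limitations}

We determine the identified set for $\Pf$, not for arbitrary PAGs. The hardness results
are worst-case, and they need domains that grow with the input. The test
\eqref{eq:test} is only claimed to be sufficient, and it needs strong dependence on $W$
that varies with $Z$. Corol.~\ref{cor:gap} takes the PAG as given. Learning it raises the
separate problem identified by \citet{robins03}.

\section{Proofs}

\subsection{The identified set}

\noindent\textbf{Prop.~\ref{prop:two} restated.} \emph{A positive $P$ with exactly the
independences \eqref{eq:ci} is admissible if and only if it is $C$- or $Y$-separable. If
it is not $C$-separable, \eqref{eq:adj} holds in every faithful SCM that generates it.}

\begin{proof}
Suppose $P$ is $C$-separable. Draw $Z$ independently of $U,U'$ and use \eqref{eq:sep}
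as structural equations. This generates $P$ with the diagram $\G_C$, in which both
statements of \eqref{eq:ci} are $d$-separations. So the SCM is faithful. The
$Y$-separable case is symmetric.

Conversely, take a faithful SCM that generates $P$. Its $d$-separations are exactly
\eqref{eq:ci}. Conditioning on any one of $C,X,Y$ connects $Z$ and $W$, so by F1 none of
them is an ancestor of $Z$ or $W$. Adding $W$ to $\{X,Z\}$ connects $C$ and $Y$, so $W$
is not an ancestor of any other vertex. Also $Z$ and $W$ are not adjacent. Hence $Z$ and
$W$ have no observed parents, $W$ has no children, and $\U_Z\cap\U_W=\emptyset$. Finally,
$C$ and $Y$ are not adjacent, and there is no path $C\leftrightarrow Z\leftrightarrow Y$.

Say that $T\in\{C,Y\}$ \emph{enters} $X$ if the diagram contains $T\to X$,
$T\leftrightarrow X$ or $T\leftrightarrow Z\leftrightarrow X$. Suppose both enter $X$.
They cannot both do so through $Z$. So the two paths join into a path from $C$ to $Y$
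whose interior vertices are colliders in $\{X,Z\}$, contradicting \eqref{eq:ci}.

Suppose $Y$ does not enter $X$. Then $Y$ has no children and its parents lie in
$\{X,Z\}$. The sets $\U_Y$ and $\U_X\cup\U_C$ are disjoint, and $\U_Z$ meets at most one
of them. Apply F3. Let $U'$ consist of $\U_Y$, together with all the copies $\tilde\U^z$
if $\U_Z$ meets $\U_Y$. Let $U$ consist of all other exogenous variables and copies.
Then $U$ and $U'$ are independent. In world $z$, the pair $(X_z,C_z)$ is a function of
$U$, and the response of $Y$ to $X=x$ is a function $g_z(x,U')$. So $P$ is
$Y$-separable. Since $X_z$ is independent of $U'$,
\[
P_x(y\mid z)=\Pr\big(g_z(x,U')=y\big)=P(y\mid x,z).
\]
Intervening on $X$ does not affect $Z$, so \eqref{eq:adj} follows.

If $Y$ enters $X$, then $C$ does not, and the same argument shows that $P$ is
$C$-separable.
\end{proof}

The second paragraph of the proof accounts for the arrowheads of $\Pf$. For the circles,
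direct the chain $C-X-Y$ away from any one of its vertices. Join $Z$ to that vertex by
$\to$ or by $\leftrightarrow$, and to the other two by $\to$. Join $W$ to all three by
$\leftrightarrow$. Each of these six diagrams has the $d$-separations \eqref{eq:ci}.

\medskip
\noindent\textbf{Thm.~\ref{thm:dich} restated.} \emph{On $\Pf$, the identified set is
\eqref{eq:nb} if $P$ is $C$-separable, and is the point \eqref{eq:adj} otherwise.}

\begin{proof}
The second case is Prop.~\ref{prop:two}. In the first, fix $t\in[0,1]$. Let $Y^\circ$ be
an exogenous variable in the domain of $Y$ that equals $y$ with probability $t$. Draw
$Z,U,U',Y^\circ$ independently, write $(X^*,Y^*)=f_Z(U)$, and set
\[
X:=X^*,\qquad
Y:=\begin{cases}Y^*&\text{if }X=X^*,\\ Y^\circ&\text{otherwise,}\end{cases}\qquad
C:=g_Z(X,U'),\qquad W:=h(U,U').
\]
This SCM generates $P$ and has diagram $\G_C$, so it is faithful. Its effect is
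$P(x,y)+t(1-P(x))$.
\end{proof}

\noindent\textbf{Prop.~\ref{prop:test} restated.} \emph{On $\Pf$, inequality
\eqref{eq:test} implies \eqref{eq:adj}.}

\begin{proof}
Suppose $P$ is $C$-separable. In \eqref{eq:sep}, put $a=\xi(X_z)$, $b=\gamma(C_{z'})$
and $e=\eta(W)$. Any three signs satisfy $ea+eb\le1+ab$. Let
$\psi(x)=\E\,\gamma(g_{z'}(x,U'))$. Since $U$ and $U'$ are independent,
$\psi(x)=\E[\gamma\mid x,z']$ and $\E[b\mid U]=\psi(X_{z'})$. As $a$ is a function of $U$,
\[
\E[ea]+\E[eb]\le1+\E[a\,\psi(X_{z'})]\le1+\E|\psi(X_{z'})|.
\]
This contradicts \eqref{eq:test}. So $P$ is not $C$-separable, and Thm.~\ref{thm:dich}
applies.
\end{proof}

\noindent\textbf{Thm.~\ref{thm:dag} restated.} \emph{Every DAG $\D$ has an extension in
which, on an open set of parameters, the PAG orients none of the reversible edges of
$\D$ while the data identify all interventional distributions on $\V$.}

\begin{proof}
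\emph{The network.} Let $\boldsymbol F_i=\{V_i\}\cup pa_\D(V_i)$. For a DAG $\mathcal H$
that is Markov equivalent to $\D$, form $\mathcal H^+$ as follows. Add each $C_i$ with
parents $\boldsymbol F_i$. Make $Z$ a parent of every $V_i$ and $C_i$, and join $W$ to
each of them by $\leftrightarrow$. Let $\D^*$ be $\D^+$ with the extra edges
$V_i\leftrightarrow C_i$. Our network realizes $\D^*$ with one hidden bit $U_i$ for each
triple $\{V_i,C_i,W\}$.

In all these diagrams, $Z$ and $W$ are adjacent to every other vertex and are separated
from each other only by $\emptyset$. Two other vertices are separated by
$\boldsymbol S$ exactly when $Z\in\boldsymbol S$, $W\notin\boldsymbol S$, and
$\boldsymbol S\setminus\{Z\}$ separates them after $Z$ and $W$ are deleted. So it is
enough to compare the diagrams after this deletion.

The $\mathcal H^+$ become DAGs with the same skeleton and unshielded colliders, so they
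are equivalent \citep{verma90}. The diagram $\D^*$ contains $\D^+$, so it has no extra
separations. Order the pairs $\{V_i,C_i\}$ by a topological order of $\D$. In $\D^*$,
the set $pa_\D(V_i)$ separates the $i$-th pair from all other earlier vertices. By weak
union and decomposition this gives the ordered local Markov statements of $\D^+$. These
generate all its $d$-separations under the semi-graphoid axioms \citep{verma88}. So
$\D^*$ is equivalent to every $\mathcal H^+$, which proves (i) whenever $P$ is faithful
to $\D^*$.

\emph{The parameters.} Let $Z$ be uniform on $\{1,\dots,d\}\times\{0,1\}$, let the $U_i$
be fair, and let $W=(W_1,\dots,W_d)=(U_1,\dots,U_d)$. In stratum $(i,0)$ let $V_i=U_i$,
and in stratum $(i,1)$ let $C_i=U_i$. Let all other $V_j$ and $C_j$ be $0$. Thus each
stratum shows a pattern: one named variable equals $W_i$ and the rest vanish. By F2,
there is a nonempty open set of positive faithful parameter values nearby at which each
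pattern has conditional probability above $0.9$ and $0.4<P(W_i=1)<0.6$ for all $i$.

\emph{Identification.} Take any faithful SCM that generates such a $P$. The vertices
$C_1$ and $C_2$ are separated by all the remaining vertices except $W$, and are connected
when $W$ is added. As in Prop.~\ref{prop:two}, F1 shows that F3 applies and that $W$ has
no children.

Let $a$ be the value of the structural function of $V_i$ in world $(i,0)$, when all its
observed arguments other than $Z$ are set to $0$. Define $b$ in the same way for $C_i$
in world $(i,1)$. Each equals $W_i$ with probability above $0.9$, so $\Pr(a\ne b)<0.2$.
If $\U_{V_i}\cap\U_{C_i}$ were empty, $a$ and $b$ would be independent, and then
$\Pr(a\neq b)\ge\min\{\Pr(a=0),\Pr(a=1)\}>0.3$. Hence $V_i\leftrightarrow C_i$.

Let $S\in\{V_i,C_i\}$ and $T\notin\{V_i,C_i,Z,W\}$. Suppose the diagram contains
$T\to S$, $T\leftrightarrow S$ or $T\leftrightarrow Z\leftrightarrow S$. If $S=V_i$,
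extend this path by $V_i\leftrightarrow C_i$. Unless $T\in pa_\D(V_i)$, the path connects
$T$ to $C_i$ given $\boldsymbol F_i\cup\{Z\}$, whereas they are separated in $\D^+$. So
$T\in pa_\D(V_i)$.

In particular, a path $\leftrightarrow$ or $\leftrightarrow Z\leftrightarrow$ between two
different pairs would make $V_i$ and $V_j$ parents of each other in $\D$. So the sets
$\U_{V_i}\cup\U_{C_i}$ are disjoint, and $\U_Z$ meets at most one of them. They are
therefore independent given $Z$. After substituting for $C_i$ if necessary, $V_i$ is a
function of $Z$, $pa_\D(V_i)$ and $\U_{V_i}\cup\U_{C_i}$. Within each stratum, $\V$ thus
follows an unconfounded SCM on $\D$. The truncated factorization gives (ii).
\end{proof}

\subsection{The embedding}

\noindent\textbf{Prop.~\ref{prop:embed} restated.} \emph{A product system $\Sigma$ can be
turned in polynomial time into an admissible table $P_\Sigma$ with PAG $\Pf$, with the
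stated size and entries. (i) If $\Sigma$ is solvable, $P_\Sigma$ is $C$-separable.
(ii) If $P_\Sigma$ is $\varepsilon$-close to $C$-separable, $\Sigma$ is solvable to
within $m^K\varepsilon$.}

\begin{proof}
We build the table in three layers, proving (i) along the way, and then prove (ii).

\medskip\noindent\textbf{Layer 1: revealing one product.}
Let $\mu=1/100$. For a probability vector $p$ on $\{1,2,3\}$, define a law $T_p$ on
$\{0,1,2,3\}^2$ by
\begin{gather*}
T_p(1,r)=\mu^2p(r),\qquad T_p(0,r)=\mu-\mu^2p(r)\qquad(r=1,2,3),\\
T_p(1,0)=\mu-\mu^2,\qquad T_p(2,0)=T_p(3,0)=\mu,\qquad T_p(0,0)=1-6\mu+\mu^2,
\end{gather*}
with all other cells zero. Each coordinate takes each nonzero value with probability
$\mu$. The intended hidden state is $\alpha=(\alpha_1,\dots,\alpha_4)$, where
$(\alpha_1,\alpha_2)\sim T_{p_i}$ and $(\alpha_3,\alpha_4)\sim T_{q_j}$ are independent.

For each pair $(i,j)$ and each $k\in\{1,\dots,4\}$ we define a law $\pi^{ij}_k$ for
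$(\alpha_k,\tau)$, where $\tau\in\{0,\dots,4\}$. These laws do not refer to any solution.

If $(i,j)$ has no equation, let $\tau=\one\{\alpha_2\ne0\}+2\cdot\one\{\alpha_4\ne0\}$.
The resulting law of $(\alpha_k,\tau)$ does not depend on $p_i$ or $q_j$, and we take it
as $\pi^{ij}_k$.

If $(i,j)$ has the equation $p_i(r)q_j(s)=c$, put $e=(1,r,1,s)$ and $\kappa=\mu^4c$. Give
$\tau=0$ probability $\kappa$ and each other value probability $(1-\kappa)/4$. For
$a\neq0$, define $\pi^{ij}_k(a,t)$ by
\[
\begin{array}{c|ccc}
 & t=0 & t=k & t\notin\{0,k\}\\\hline
a=e_k & \kappa & 0 & (\mu-\kappa)/3\\
a\ne e_k & 0 & \mu/4 & \mu/4
\end{array}
\]
The entries $\pi^{ij}_k(0,t)$ follow by subtraction. They are nonnegative, and
$\pi^{ij}_k(0,0)=0$. Under these laws,
\begin{equation}\label{eq:and}
\tau=0\ \Rightarrow\ \alpha_k=e_k\text{ for all }k,\qquad\qquad
\tau=k\ \Rightarrow\ \alpha_k\ne e_k.
\end{equation}

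\emph{Claim: if $p_i(r)q_j(s)=c$, then a single randomized function $\tau$ of $\alpha$
realizes all four laws.} Set $\tau=0$ when $\alpha=e$, which has probability $\kappa$. At
every other $\alpha$ with at least two nonzero coordinates, let $\tau$ be the least $k$
with $\alpha_k\neq e_k$. Now fix $k$ and $a\ne0$. The mass assigned so far within
$\{\alpha_k=a\}$ is at most $\mu^2+\mu\cdot6\mu<\mu/4$. The cell $t=0$ and the cells
marked $0$ in the display are already correct, and no other cell exceeds its target. The
only unassigned state in $\{\alpha_k=a\}$ is the one whose other coordinates vanish. Its
mass equals the total deficit, so we randomize $\tau$ there to meet the targets. After
doing this for all $k$ and $a$, each $t\ge1$ has received mass at most
$12\mu<(1-\kappa)/4$. Randomizing at $\alpha=0$ gives $\tau$ its prescribed law. The
entries with $a=0$ are then correct by subtraction. This proves the claim.

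Let $\Omega=I\times J\times\{0,\dots,4\}$, so that $|\Omega|=m$. For $k=1,\dots,4$, draw
$(i,j)$ uniformly and then $(\alpha_k,\tau)\sim\pi^{ij}_k$. Put $O=(i,\alpha_k)$ if
$k\le2$, put $O=(j,\alpha_k)$ if $k\ge3$, and put $W^*=(i,j,\tau)$. Let $\pi_k$ be the
law of $(O,W^*)$. We call $i$ and $j$ the \emph{labels} of these symbols. The law of
$W^*$ is the same for all $k$.

\medskip\noindent\textbf{Layer 2: removing the zeros.}
The domain of $X$ consists of the \emph{regular} symbols $I\times\{0,\dots,3\}$ and one
\emph{command} $[w]$ for each $w\in\Omega$. The domain of $C$ is the same with $J$ in
place of $I$. Fix a regular value $x_0$ of $X$.

For $z=1,\dots,4$ define a law $Q_z$ of $(X,Y,C,W)$ as follows. Draw independently
$(O,W^*)\sim\pi_z$, uniform $\omega,\omega'\in\Omega$, a uniform
$\sigma\in\{\text{off},\text{weak},\text{strong}\}$, a uniform
$\sigma'\in\{\text{off},\text{on}\}$, and a fair bit $Y$. Let $W$ be given by the first
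line that applies:
\[
W=\begin{cases}
\omega&\text{if }\sigma=\text{strong},\\
\omega'&\text{if }\sigma'=\text{on},\\
\omega&\text{if }\sigma=\text{weak},\\
W^*&\text{otherwise}.
\end{cases}
\]
\begin{itemize}[nosep]
\item For $z\in\{1,2\}$, let $X=O$ if $\sigma$ is off and $X=[\omega]$ otherwise. Let $C$
be independent and uniform.
\item For $z\in\{3,4\}$, let $C=O$ if $\sigma'$ is off and $C=[\omega']$ otherwise. Let
$X$ be a fresh uniform symbol if $\sigma$ is strong, and $X=x_0$ otherwise.
\end{itemize}
Every entry of $Q_z$ is at least $m^{-O(1)}$. For $z\le2$ this follows from the event that
$\sigma'$ is on and $\sigma$ is not strong. For $z\ge3$ it follows from the event that
$\sigma$ is strong.

The family $(Q_z)$ is always $Y$-separable. Indeed, $W$ has the same law in each $Q_z$.
So $U$ can hold $W$ together with, for each $z$, a draw of $(X,C)$ from $Q_z$ given $W$,
while $U'$ holds $Y$.

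If $\Sigma$ has a solution, the family is also $C$-separable. Let $U$ hold
$(i,\alpha_1,\alpha_2,\sigma,\omega)$ and the noise for $X$, $Y$ and $\tau$. Let $U'$ hold
$(j,\alpha_3,\alpha_4,\sigma',\omega')$ and the noise for $C$. Generate $\tau$ as in
Layer~1.

\medskip\noindent\textbf{Layer 3: faithfulness.}
Let $\G_0$ have the edges $Z\to C,X,Y$ and $X\to C,Y$, and for each $T\in\{C,X,Y\}$ a
hidden common parent of $T$ and $W$. Its $d$-separations are exactly \eqref{eq:ci}, and
its distributions are both $C$- and $Y$-separable. By F2, fix once and for all a positive
rational distribution $P^\circ$ of binary variables
$Z^\circ,C^\circ,X^\circ,Y^\circ,W^\circ$ that is generated by $\G_0$ and faithful to it.
Name the values of $Z^\circ$ as $5$ and $6$.

Refine $P^\circ$ to a distribution $P^1$ as follows. Keep $Z^\circ$ and $Y^\circ$.
Replace $X^\circ$ by a uniform regular symbol if $X^\circ=0$, and by a uniform command if
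$X^\circ=1$. Do the same for $C^\circ$. Append to $W^\circ$ an independent coordinate in
$\Omega$, with the law of $W$ in Layer~2. Let $P^0$ be the distribution in which $Z$ is
uniform on $\{1,\dots,4\}$, stratum $z$ has law $Q_z$, and an independent copy of
$W^\circ$ is appended to $W$. Define
\[
P_\Sigma=\lambda P^0+(1-\lambda)P^1
\]
for a constant $\lambda>0$ chosen next.

For variables $A,B$ and a set $\boldsymbol S$ of other variables, let
$\Delta(P)=\sum_{a,b,\boldsymbol s}|P(a,b,\boldsymbol s)-P(a,\boldsymbol s)P(b\mid\boldsymbol s)|$.
This vanishes exactly when $A\indep B\mid\boldsymbol S$. The triangle inequality gives
$|\Delta(P)-\Delta(P')|\le4\|P-P'\|_1$. Refining a variable by independent noise only
splits each term proportionally, so $\Delta(P^1)=\Delta(P^\circ)$. Let $\Delta_0>0$ be the
least value of $\Delta(P^\circ)$ over all statements other than \eqref{eq:ci}, and fix a
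rational $\lambda\in(0,\Delta_0/8)$. Since $\|P_\Sigma-P^1\|_1\le2\lambda$, none of those
statements holds in $P_\Sigma$. By decomposition, no further independence between sets
holds either.

Running a representation of $(Q_z)$ and one of $P^\circ$ independently, side by side,
gives a representation of $P_\Sigma$. So $P_\Sigma$ is always $Y$-separable. It therefore
satisfies \eqref{eq:ci}, and it is admissible by Prop.~\ref{prop:two}. It is $C$-separable
when $\Sigma$ is solvable, which is (i). Any command $x$ has probability at most $1/m$ in
every stratum. The remaining statements about the table are clear from the construction.

\medskip\noindent\textbf{Proof of (ii).}
Call a quantity \emph{negligible} if its absolute value is at most $m^{O(1)}\varepsilon$,
with an absolute constant in the exponent. Write $\approx$ and $\lesssim$ for equality and
inequality up to a negligible term. We may assume $\varepsilon<m^{-K}$ with $K$ large,
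since otherwise (ii) is trivial. We use only sums of $m^{O(1)}$ terms, and divide only by
probabilities that are at least $m^{-O(1)}$. When $\varepsilon=0$, every step is exact.

Take a representation \eqref{eq:sep} of the nearby distribution. Keep the strata
$1,\dots,4$, each of which has probability $\approx\lambda/4$, and discard the coordinate
$W^\circ$. Then $(X_z,Y_z,C_z,W)$ has law $\approx Q_z$. Throughout, $k\in\{1,2\}$ and
$l\in\{3,4\}$.

\emph{Step 1: $C_l$ is nearly independent of $U$.} Let $F$ be an event determined by $U$,
and let $\rho(b\mid x)=\Pr(g_l(x,U')=b)$. Then
$\Pr(F,C_l=b)=\sum_x\Pr(F,X_l=x)\rho(b\mid x)$ and
$\Pr(X_l=x,C_l=b)=\Pr(X_l=x)\rho(b\mid x)$. Hence
\[
\big|\Pr(F,C_l=b)-\Pr(F)\Pr(C_l=b)\big|
\le\sum_x\big|\Pr(X_l=x,C_l=b)-\Pr(X_l=x)\Pr(C_l=b)\big|.
\]
The right side is negligible, because $X$ and $C$ are independent under $Q_l$.

\emph{Step 2: commands are obeyed.} Pointwise,
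\[
\one\{X_k=[W]\}+\one\{C_l=[W]\}\le
\one\{X_k\text{ or }C_l\text{ is a command}\}+\sum_w\one\{X_k=C_l=[w]\}.
\]
By the definition of $Q_k$ and $Q_l$, the left side has expectation
$\approx(\frac12+\frac1{6m})+(\frac13+\frac1{6m})$. By Step~1, the right side has
expectation $\approx1-\frac13\cdot\frac12+m\cdot\frac2{3m}\cdot\frac1{2m}$. Both values
equal $\frac56+\frac1{3m}$. The two sides are integers, so they agree outside an event of
negligible probability. Outside that event, if $X_k$ or $C_l$ is a command, then at least
one of them equals $[W]$.

\emph{Step 3: the laws $\pi_k$ reappear.} For a regular symbol $a$, Steps~1 and~2 give
\begin{align}
\Pr(X_k=a,\ C_l\text{ regular},\ W=w)
&\approx\Pr(X_k=a,W=w)-\Pr(X_k=a)\Pr(C_l=[w])\nonumber\\
&\approx\frac{\pi_k(a,w)}6+\frac{\pi_k(a)}{6m}-\frac{\pi_k(a)}3\cdot\frac1{2m}
=\frac{\pi_k(a,w)}6.\label{eq:a}
\end{align}
In the same way, for a regular symbol $b$,
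\begin{equation}\label{eq:b}
\Pr(X_k\text{ regular},\ C_l=b,\ W=w)
\approx\frac{\pi_l(b,w)}6+\frac{\pi_l(b)}{3m}-\frac{\pi_l(b)}2\cdot\frac2{3m}
=\frac{\pi_l(b,w)}6.
\end{equation}

\emph{Step 4: $X_1$ and $X_2$ are regular together.} Let $\{k,k'\}=\{1,2\}$ and
$w\in\Omega$. Choose a regular $b$ whose label differs from the $J$-label of $w$, so that
$\pi_3(b,w)=0$. By Step~1, Step~2 and \eqref{eq:b},
\[
\Pr(X_k=[w],\,X_{k'}\text{ regular})\Pr(C_3=b)
\lesssim\Pr(X_{k'}\text{ regular},\,C_3=b,\,W=w)\approx0.
\]
So the event $R=\{X_1\text{ regular}\}$ differs negligibly from $\{X_2\text{ regular}\}$.

\emph{Step 5: on $R$, the edge $X\to C$ carries no information.} Let $x\ne x_0$. Under
$Q_l$, the event $X=x$ implies that $\sigma$ is strong. Hence
$\Pr(X_l=x,C_l=[W])\approx\Pr(X_l=x)/(2m)$. On the other hand, by Step~2 and then Step~1,
\begin{align*}
\Pr(X_l=x,C_l=[W])
&\gtrsim\Pr(X_l=x,\,R,\,C_l\text{ is a command})+\sum_w\Pr(X_l=x,\,X_1=C_l=[w])\\
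&\approx\tfrac12\Pr(X_l=x,R)+\tfrac1{2m}\Pr(X_l=x,R^c).
\end{align*}
Therefore $\Pr(X_l=x,R)\approx0$. So on $R$, outside an event of negligible probability,
$C_l$ equals $C'_l:=g_l(x_0,U')$. This is a function of $U'$ alone.

\emph{Step 6: $C'_3$ and $C'_4$ are regular together.} Let $\{l,l'\}=\{3,4\}$ and
$w\in\Omega$. Choose a regular $a$ whose label differs from the $I$-label of $w$. By the
independence of $U$ and $U'$, Step~5, Step~2 and \eqref{eq:a},
\[
\Pr(X_1=a)\Pr(C'_l=[w],\,C'_{l'}\text{ regular})
\lesssim\Pr(X_1=a,\,C_{l'}\text{ regular},\,W=w)\approx0.
\]
So $R'=\{C'_3\text{ regular}\}$ differs negligibly from $\{C'_4\text{ regular}\}$.

\emph{Step 7: reading off a solution.} By Steps~3--6, $\Pr(R\cap R')\approx1/6$. Given
$R\cap R'$, the pairs $(X_1,W)$, $(X_2,W)$, $(C'_3,W)$, $(C'_4,W)$ have laws
$\approx\pi_1,\dots,\pi_4$. Let $\alpha_1,\dots,\alpha_4$ be the second components of
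$X_1,X_2,C'_3,C'_4$, taken to be $0$ for commands, and let $\tau$ be the last component of
$W$. Let $F_i$ be the event that $X_1$ is regular with label $i$. Let $F'_j$ be the event
that $C'_3$ is regular with label $j$.

Under each $\pi_k$, the label of $O$ agrees with that of $W^*$. So $F_i\cap F'_j$ differs
negligibly from the part of $R\cap R'$ on which $W$ has labels $(i,j)$. It has probability
$\approx1/(6|I||J|)$, and given it, $(\alpha_k,\tau)$ has law $\approx\pi_k^{ij}$ for
$k=1,\dots,4$. Define
\[
p_i(r)=\mu^{-2}\Pr(\alpha_1=1,\alpha_2=r\mid F_i),\qquad
q_j(s)=\mu^{-2}\Pr(\alpha_3=1,\alpha_4=s\mid F'_j).
\]
The triple $(F_i,\alpha_1,\alpha_2)$ is determined by $U$, and $(F'_j,\alpha_3,\alpha_4)$
is determined by $U'$. So these probabilities do not change if we condition on
$F_i\cap F'_j$ instead.

Pair $i$ with an index $j$ that occurs in no equation. By $\pi_2^{ij}$, the value of $\tau$
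tells whether $\alpha_2\neq0$. By $\pi_1^{ij}$ we then get
$\Pr(\alpha_1=1,\alpha_2\ne0\mid F_i)\approx\mu^2$. So $\sum_rp_i(r)\approx1$, and
likewise $\sum_sq_j(s)\approx1$. If $(i,j)$ has the equation $p_i(r)q_j(s)=c$, then
independence and \eqref{eq:and} give
\[
\mu^4p_i(r)q_j(s)=\Pr(\alpha=e\mid F_i\cap F'_j)\approx\Pr(\tau=0\mid F_i\cap F'_j)
\approx\mu^4c.
\]
Normalizing the vectors changes them negligibly. This proves (ii).
\end{proof}

\subsection{Hardness}

\begin{lemma}\label{lem:etr}
Solvability of product systems is $\ER$-hard.
\end{lemma}

\begin{proof}
It is $\ER$-hard to decide whether integer polynomials of degree at most two have a common
root in the unit ball \citep[Lemma~3.9]{schaefer13}. Add a slack variable to replace the
ball by the equation of a sphere, and shift every variable by $2$. This gives a quadratic
system all of whose real solutions have coordinates in $[1,3]$.

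\emph{Sums and harmonic sums.} We first rewrite the system using positive unknowns, one of
which is called $v_0$, and relations of the forms
\begin{equation}\label{eq:sp}
v=v'+v'',\qquad \frac1v=\frac1{v'}+\frac1{v''},\qquad v=\beta v'.
\end{equation}
In the last form, $\beta$ is a positive integer and $v,v'$ are distinct unknowns. The
relations are homogeneous, so any positive solution can be scaled to have $v_0=1$. The
relation $1/v=1/(v+v_0)+1/\hat v$ then forces $\hat v=v^2+v$. Also
$2vv'=\widehat{v+v'}-\hat v-\widehat{v'}$, including when $v=v'$. So each quadratic
equation, multiplied by two, becomes a homogeneous linear equation with integer
coefficients. Move the negative terms across and add $v_0$ to both sides. Compute each side
in a new unknown using \eqref{eq:sp}, and equate the two.

The new system has a positive solution exactly when the quadratic system is solvable. In
that case it has one with all values in $[1,L]$, where $L$ is an integer computable in
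polynomial time. We take $L$ at least as large as every $\beta$.

\emph{Products.} Call the $p_i$ left vectors and the $q_j$ right vectors. Give each unknown
$v$ a left vector and a right vector, and require their first coordinates to have product
$1/(16L)$. In any solution these coordinates are $v/(4L)$ and $1/(4v)$ for a unique $v>0$.
For $v\in[1,L]$, both lie in $[1/(4L),1/4]$.

Let $\zeta,\zeta'$ be coordinates of two different vectors on the same side, and let
$0<\beta\le L$ be rational. To impose $\zeta'=\beta\zeta$, add a new vector on the other
side, with first coordinate $\chi$, and the equations $\zeta\chi=1/(8L)$ and
$\zeta'\chi=\beta/(8L)$. These force the relation. They can be met with $\chi\le1$ whenever
the relation holds and $\zeta\ge1/(8L)$. We call this a \emph{copy}. It implements the last
form in \eqref{eq:sp}.

For $v=v'+v''$, add two left vectors. Use copies to make them equal to
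\[
\Big(\frac{v'}{4L},\ \frac{v''}{4L},\ \nu\Big)\qquad\text{and}\qquad
\Big(\frac{v}{8L},\ \frac{v}{8L},\ \nu\Big)
\]
with a common third coordinate $\nu$. Both sum to one, so $v=v'+v''$. Conversely, if the
relation holds with values in $[1,L]$, take $\nu=1-v/(4L)$. Every coordinate is then at
least $1/(8L)$, so all the copies can be satisfied. The same construction with right
vectors, applied to the coordinates $1/(4v)$, implements the harmonic relation. Each copy
uses a new vector, so no pair of vectors carries two equations.
\end{proof}

\noindent\textbf{Thm.~\ref{thm:main} restated.} \emph{(a) Point identification from
faithful data is $\AR$-complete for each fixed $d\ge5$, with the stated gap. (b) There is a
reduction from 3-SAT with margin $N^{-K}$.}

\begin{proof}
(a) By Prop.~\ref{prop:embed} with $\varepsilon=0$, the table $P_\Sigma$ is $C$-separable
exactly when $\Sigma$ is solvable. By Thm.~\ref{thm:dich}, for either value of $y$, the
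identified set is then an interval of length at least $1-1/m=1-O(N^{-1/3})$. Otherwise it
is a point. Lem.~\ref{lem:etr} gives $\AR$-hardness for $d=5$. For larger $d$, append
independent fair bits, which are isolated vertices in every faithful SCM.

For membership, we express the existence of two faithful SCMs that generate $P$ and
disagree on $P_x(y)$. In any SCM, merge exogenous variables with the same children, which
leaves at most $2^d$ of them. The vector consisting of $P(\V)$ and $P_x(y)$ is an average,
over any one exogenous variable, of vectors in $\mathbb R^{N+1}$. By Carath\'eodory's
theorem we may replace each exogenous variable in turn by one with at most $N+2$ values,
without changing this vector.

Since $d$ is fixed, there are constantly many ways to choose the parents and the children
of the exogenous variables. We can list in polynomial time those choices whose
$d$-separations are the independences of $P$. For each, the exogenous probabilities and the
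zero--one tables of the structural functions form polynomially many real unknowns. Both
$P(\V)$ and $P_x(y)$ are polynomials of polynomial size in them. So disagreement is an
existential sentence over the reals of polynomial size.

(b) We may assume that each clause of $\varphi$ has three distinct variables. Let $I$
consist of the clauses and an index $i_0$, and let $J$ consist of the variables and an index
$j_0$, with unused indices added as usual. Let $s=1,2$ encode the two truth values. The
equations are:
\begin{itemize}[nosep]
\item $p_{i_0}(1)\,q_{j_0}(1)=1$;
\item $p_{i_0}(1)\,q_j(3)=0$ for every variable $j$;
\item $p_i(r)\,q_j(s)=0$ whenever giving variable $j$ the value $s$ falsifies the $r$-th
literal of clause $i$.
\end{itemize}
A satisfying assignment gives a solution by point masses. Conversely, suppose all equations
hold with error less than $1/9$. In each vector choose a largest coordinate, which is at
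least $1/3$. The first equation shows that $p_{i_0}$ chooses $1$. No equation with
right-hand side $0$ can involve two chosen coordinates. So each variable chooses a truth
value and each clause chooses a true literal, and $\varphi$ is satisfiable.

Let $P_\varphi$ be the table of this system. It has $P_\varphi(x)\le1/m<0.01$. If $\varphi$
is satisfiable, $P_\varphi$ is $C$-separable by Prop.~\ref{prop:embed}(i). Otherwise, by
Prop.~\ref{prop:embed}(ii), its distance from every $C$-separable distribution is at least
$m^{-K}/9$. Enlarging $K$ gives the claim.
\end{proof}

\noindent\textbf{Corol.~\ref{cor:formula} restated.} \emph{Valid bounds that are (i)
continuous, or (ii) polynomial-time with $\mathrm P\ne\mathrm{NP}$, have width above
$1-\delta$ at some table where the effect is point identified.}

\begin{proof}
In both parts, add unused indices so that $1/m<\delta$. Valid bounds then have width greater
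than $1-\delta$ at $P_\Sigma$ whenever $\Sigma$ is solvable.

(i) The system $p_1(1)q_1(1)=c$, $p_1(2)q_2(1)=c$ is solvable exactly when $c\le1/2$. Its
table depends affinely on $c$. By continuity, the width still exceeds $1-\delta$ for $c$
slightly above $1/2$, where the effect is point identified.

(ii) Otherwise, comparing the width with $1-\delta$ would decide 3-SAT, by the proof of
Thm.~\ref{thm:main}(b).
\end{proof}

\noindent\textbf{Corol.~\ref{cor:gap} restated.} \emph{At the tables $P_\varphi$ with
$\varphi$ unsatisfiable, (i) some honest estimator is narrow with polynomially many samples,
and (ii) no honest polynomial-time estimator is, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.}

\begin{proof}
(i) The empirical distribution $\hat P$ of $n$ samples satisfies
$\E\|\hat P-P\|_1\le\sqrt{N/n}$. By Markov's inequality, the ball of radius $20\sqrt{N/n}$
around $\hat P$ contains $P$ with probability at least $0.95$. If the ball contains a
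$C$-separable distribution, return $[0,1]$. Otherwise return the smallest interval that
contains the right side of \eqref{eq:adj} for every positive distribution in the ball. This
estimator is honest by Thm.~\ref{thm:dich}.

Let $\varphi$ be unsatisfiable. With probability at least $0.95$, the whole ball lies within
$40\sqrt{N/n}$ of $P_\varphi$. Both the margin and the entries of $P_\varphi$ are at least
$N^{-K}$. So if $n$ is a large enough polynomial in $N$, the ball contains no $C$-separable
distribution, and \eqref{eq:adj} varies on it by at most $0.01$.

(ii) If $\varphi$ is satisfiable, two faithful SCMs generate $P_\varphi$ and attain the two
ends of the natural interval. An honest estimator covers both ends with probability at least
$0.9$, and then has width at least $0.99$. Suppose that a polynomial-time honest estimator
has width at least $0.99$ with probability at most $1/2$, for all but finitely many
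unsatisfiable $\varphi$. Given $\varphi$, we can compute $P_\varphi$, simulate samples from
it, and run the estimator repeatedly to tell $0.9$ from $1/2$. This places 3-SAT in BPP.
\end{proof}

\end{document}
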